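\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{An elementary proof of the finite sample bound for least squares\\ under sub-Gaussian martingale difference noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krikheli and Leshem gave an explicit number of samples beyond which the least squares estimator has $L_\infty$ error at most $r$ with probability $1-\eps$, for a bounded random design and sub-Gaussian martingale difference noise. The known arguments control the smallest eigenvalue of the Gram matrix through matrix concentration. This paper proves the bound, with its original constants, without estimating that eigenvalue. Each coordinate vector is reduced against the rows of the design, one row at a time, and a scalar potential shows that the remainder is exponentially small. The tools are the Cauchy--Schwarz inequality, convexity in one variable and Markov's inequality. Independence of the rows, which the original statement leaves implicit, is assumed explicitly, and an example shows that it cannot simply be dropped.
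\end{abstract}

\section{Introduction}

\subsection{Related Work}
Least squares with martingale difference noise has a classical asymptotic theory \cite{laiwei}, and finite sample bounds for independent observations are given in \cite{hsu,oliveira}. Krikheli and Leshem treated the $L_\infty$ error, first for independent sub-Gaussian noise \cite{kl16} and then for martingale differences \cite{kl17}. A longer account is \cite{kl18}. The subject of this paper is the main theorem of \cite{kl17}.

The argument in \cite{kl17} rests on two lemmas about the Gram matrix $G$, both stated there without proof. The first compares a coordinate of the error with the same coordinate of the correlation between design and noise. This step needs care, since $|(G^{-1}z)_i|\le\lambda_{\max}(G^{-1})|z_i|$ fails in general when $G$ is not diagonal. It can be avoided by the standard device of conditioning on the design.

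The second lemma bounds $\lambda_{\min}(G)$ from below, and it holds the real difficulty. The shortest standard route to it is the matrix Chernoff inequality; see \cite[App.~D.3]{ye} for a recent use in least squares. Such inequalities are derived by estimating the trace of a matrix exponential, using the Golden--Thompson inequality \cite{aw}, Lieb's concavity theorem \cite{tropp}, or exchangeable pairs and a mean value trace inequality \cite{mackey}.

Several ingredients of the proof below come from elsewhere. The noise estimate is Azuma's argument \cite{azuma}. The update in Lemma~\ref{lem:step} is one component of a hyperbolic rotation, as used in Cholesky downdating \cite{bojanczyk}. Shrinking a vector in expectation with one random row is the idea behind the analysis of the randomized Kaczmarz method \cite{sv}, and building a certificate by repeatedly correcting a residual recalls the golfing scheme of Gross \cite{gross}. Potentials that are followed through rank one updates appear, for the whole spectrum, in \cite{bss,srv}.

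\subsection{Contribution}
An $L_\infty$ bound involves only the $p$ diagonal entries of $G^{-1}$. This paper shows that each of them can be controlled by following a single vector $u$ through the rows of the design. The quantity $\norm{u}^2e^{\norm{u}^2}$ loses a fixed fraction of its value, in expectation, at every row. That one scalar estimate replaces matrix concentration together with the matrix analysis behind it. I have not seen this argument in the literature.

\section{Problem Formulation}
The observations are
\begin{equation}\label{eq:model}
x=A\theta_0+v,
\end{equation}
where $\theta_0\in\R^p$ is unknown and $v=(v_1,\dots,v_N)^T$ is noise. The rows of $A\in\R^{N\times p}$ are the first $N$ terms of a sequence $a_1^T,a_2^T,\dots$ of random vectors. The least squares estimator and its error are
\begin{equation}\label{eq:error}
\hat\theta_0^N=(A^TA)^{-1}A^Tx,\qquad \hat\theta_0^N-\theta_0=(A^TA)^{-1}A^Tv .
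\end{equation}
The task is to say how large $N$ must be for $\norm{\hat\theta_0^N-\theta_0}_\infty>r$ to have probability below $\eps$.

\begin{defin}
The Euclidean norm is $\norm{\cdot}$, the maximum norm is $\norm{\cdot}_\infty$, and $e_1,\dots,e_p$ is the standard basis of $\R^p$. The \emph{potential} of $u\in\R^p$ is
\[
V(u)=\norm{u}^2e^{\norm{u}^2}.
\]
\end{defin}

\section{Main Result}\label{sec:main}
The assumptions are as follows, with $\alpha,\delta>0$.
\begin{enumerate}[label=\bfseries A\arabic*:,leftmargin=*]
\item $E(v_n)=0$ for every $n$.
\item At the sample size considered, $A^TA$ is almost surely invertible.
\item Almost surely, $|a_{ni}|\le\alpha$ for all $n$ and $i$.
\item $\frac1N E(A^TA)=M$ for every $N$. The extreme eigenvalues of $M$ are $\smin$ and $\smax$.
\item The noise sequence is independent of $A$, is adapted to a filtration $(F_n)$, and satisfies $E(v_n\mid F_{n-1})=0$.
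\item $E(e^{sv_n}\mid F_{n-1})\le e^{s^2\delta^2/2}$ for all $n$ and all $s\in\R$.
\item The rows $a_1,a_2,\dots$ are independent.
\end{enumerate}
Assumptions A1--A6 are those of \cite{kl17}, with a missing exponential restored in A6. Note that A2 forces $\smin>0$. Assumption A7 is not listed in \cite{kl17} but is implicit there: the threshold $N_{rand}$ below is exactly what the matrix Bernstein inequality \cite{tropp} returns for independent summands $a_na_n^T-M$, with norm bound $p\alpha^2+\smax$ and variance bound $N\smax(p\alpha^2+\smax)$.

In A4 the matrix $M$ is the same for all $N$, so that the threshold below does not depend on $N$. Section~\ref{sec:design} shows that the theorem fails if A7 is deleted, and that it remains true if $M$ is allowed to vary with $N$.

\begin{thm}[Main Theorem of \cite{kl17}]\label{thm:main}
Consider the model \eqref{eq:model} under A1--A7, and let $r,\eps>0$. Then
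\begin{equation}\label{eq:goal}
P\big(\norm{\hat\theta_0^N-\theta_0}_\infty>r\big)<\eps
\end{equation}
whenever $N>\max\{N_1(r,\eps),N_{rand}(\eps)\}$, where
\[
N_1(r,\eps)=\frac{8\alpha^2\delta^2}{r^2\smin^2}\log\frac{2p}{\eps},\qquad
N_{rand}(\eps)=\frac43\,\frac{(6\smax+\smin)(p\alpha^2+\smax)}{\smin^2}\log\frac{2p}{\eps}.
\]
\end{thm}

\subsection{Discussion}
The theorem is trivial for $\eps>1$, so let $\eps\le1$ from now on. Since $\smin\le M_{11}\le\alpha^2$ and $\smin\le\smax$, the hypothesis on $N$ implies
\begin{equation}\label{eq:N}
N>\frac{8}{\smin}\max\Big\{\frac{\delta^2}{r^2},\;p\alpha^2\Big\}\,\ell,
\qquad \ell=\log\frac{2p}{\eps}.
\end{equation}
Only this weaker condition will be used. (The matrix Chernoff route also works under \eqref{eq:N}, so the gain here is in the proof and not in the threshold.)

Three short lemmas are needed. The first removes the noise from the problem.

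\begin{lemma}\label{lem:noise}
Assume A2, A5 and A6. For almost every $A$, if a number $m$ satisfies $\norm{Az}^2\ge m\norm{z}_\infty^2$ for all $z\in\R^p$, then
\[
P\big(\norm{\hat\theta_0^N-\theta_0}_\infty>r\mid A\big)\le 2p\exp\Big(-\frac{r^2m}{2\delta^2}\Big).
\]
\end{lemma}
\begin{proof}
By independence, $A$ may be treated as fixed. Put $z=(A^TA)^{-1}e_i$ and $h=Az\ne0$. By \eqref{eq:error}, the $i$th coordinate of the error is $h^Tv$. Since $\norm{h}^2=z_i$, we have $m\norm{h}^4\le\norm{Az}^2=\norm{h}^2$, that is, $m\le1/\norm{h}^2$.

Applying A6 to $v_N,v_{N-1},\dots,v_1$ in turn gives $E\,e^{sh^Tv}\le e^{s^2\delta^2\norm{h}^2/2}$. Markov's inequality with $s=\pm r/(\delta^2\norm{h}^2)$ yields
\[
P(|h^Tv|>r)\le 2e^{-r^2/(2\delta^2\norm{h}^2)}\le 2e^{-r^2m/(2\delta^2)}.
\]
Now sum over $i$.
\end{proof}

The second lemma is deterministic and describes the effect of one row.

\begin{lemma}\label{lem:step}
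Let $u,b\in\R^p$ with $\norm{b}\le1$, and set
\begin{equation}\label{eq:update}
w=\frac{b^Tu}{1+\norm{u}^2}\in\Big[-\frac12,\frac12\Big],\qquad u'=\frac{u-wb}{\sqrt{1-w^2}} .
\end{equation}
Then
\begin{align}
(u^Tz)^2&\le (b^Tz)^2+(u'^Tz)^2\qquad\text{for all } z\in\R^p,\label{eq:cs}\\
V(u')&\le V(u)-\tfrac58\,(b^Tu)^2e^{\norm{u}^2}.\label{eq:drop}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:cs} is Cauchy--Schwarz applied to $u^Tz=w\,b^Tz+\sqrt{1-w^2}\,u'^Tz$.

For \eqref{eq:drop} we may suppose $u\neq0$. Put $s=\norm{u}^2$, $y=s/(1+s)$ and $q=(b^Tu)^2/s\in[0,1]$. As $b^Tu=w(1+s)$,
\[
\norm{u'}^2\le\frac{s-2w^2(1+s)+w^2}{1-w^2}=s-\frac{w^2(1+s)}{1-w^2}\le s-w^2(1+s)=s-qy .
\]
The function $f(t)=te^t$ is increasing and convex on $[0,\infty)$. Since $s-y=sy$, we have $f(s-y)=ye^{-y}f(s)\le e^{-1}f(s)\le\frac38f(s)$. Hence
\[
V(u')\le f(s-qy)\le(1-q)f(s)+qf(s-y)\le\big(1-\tfrac58q\big)f(s),
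\]
which is \eqref{eq:drop}.
\end{proof}

The third lemma repeats this step along the rows.

\begin{lemma}\label{lem:design}
Assume A3, A4 and A7, and let $\mu=N\smin/(p\alpha^2)>0$. There is a random variable $\beta=\beta(A)\ge0$ with $E\beta\le p^2e^{-\mu/4}$ such that, almost surely,
\[
\norm{Az}^2\ge\tfrac38N\smin(1-\beta)\norm{z}_\infty^2\qquad\text{for all } z\in\R^p .
\]
\end{lemma}
\begin{proof}
Let $b_n=a_n/(\alpha\sqrt p)$, so that $\norm{b_n}\le1$. Subtracting A4 at sample sizes $n$ and $n-1$ gives $E(a_na_n^T)=M$. Thus $E(b_n^Tu)^2\ge(\mu/N)\norm{u}^2$ for every fixed $u$.

Let $c=3\mu/8$. For each $i$, start from $u_{i,0}=\sqrt c\,e_i$, and obtain $u_{i,n}$ from $u_{i,n-1}$ by \eqref{eq:update} with $b=b_n$. These vectors are bounded, and $b_n$ is independent of $u_{i,n-1}$. So \eqref{eq:drop} gives $EV(u_{i,n})\le\big(1-\frac{5\mu}{8N}\big)EV(u_{i,n-1})$, and therefore
\[
E\norm{u_{i,N}}^2\le EV(u_{i,N})\le e^{-5\mu/8}\,ce^{c}=ce^{-\mu/4}.
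\]
It follows that $\beta=\frac pc\sum_{i=1}^p\norm{u_{i,N}}^2$ has mean at most $p^2e^{-\mu/4}$.

Given $z$, choose $i$ with $|z_i|=\norm{z}_\infty$. Apply \eqref{eq:cs} $N$ times and use $\norm{z}^2\le p\norm{z}_\infty^2$:
\[
c\norm{z}_\infty^2=(u_{i,0}^Tz)^2\le\sum_{n=1}^N(b_n^Tz)^2+(u_{i,N}^Tz)^2
\le\frac{\norm{Az}^2}{p\alpha^2}+c\beta\norm{z}_\infty^2 .
\]
This is the claim, because $cp\alpha^2=\frac38N\smin$.
\end{proof}

\subsection{Proof of the Main Theorem}
\begin{proof}
By \eqref{eq:N} we have $\mu>8\ell$, so Lemma~\ref{lem:design} gives
\[
E\beta<p^2e^{-2\ell}=\eps^2/4 .
\]
Let $Q=P(\norm{\hat\theta_0^N-\theta_0}_\infty>r\mid A)$. When $\beta\le\frac13$, Lemmas \ref{lem:noise} and \ref{lem:design}, together with $N\smin r^2/\delta^2>8\ell$, give
\[
Q\le g(\beta),\qquad g(t)=2p\,e^{-\frac32\ell(1-t)} .
\]
Put $\gamma=\frac34\eps$. The function $g$ is convex, with $g(0)=\eps\sqrt{\eps/(2p)}\le\gamma$ and $g(\frac13)=\eps\le1$. Hence
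\[
Q\le\gamma+3(1-\gamma)\beta
\]
when $\beta\le\frac13$. The same inequality holds when $\beta>\frac13$, because its right side then exceeds $1$. Taking expectations,
\[
P\big(\norm{\hat\theta_0^N-\theta_0}_\infty>r\big)
<\gamma+\tfrac34\eps^2(1-\gamma)
=\gamma+\eps\,\gamma(1-\gamma)\le\tfrac34\eps+\tfrac14\eps=\eps. \qedhere
\]
\end{proof}

\section{The Design Assumptions}\label{sec:design}
The proof of Theorem~\ref{thm:main} is complete and uses nothing from this section, which examines A7 and A4.

\subsection{Dependent rows}
Assumptions A1--A6 alone do not imply the theorem. Take $p=1$, independent standard Gaussian noise, and $a_n=\xi$ for all $n$, where $\xi$ is independent of the noise and equals $1$ or $\eta\in(0,1)$ with equal probability. Then A1--A6 hold with $\alpha=\delta=1$ and $\smin=\smax\in[\frac12,1]$. For $r=1$ and $\eps=\frac14$, a single $N$ exceeds the threshold for every $\eta$. Given $\xi=\eta$, the error is centered Gaussian with variance $1/(N\eta^2)$. So the probability in \eqref{eq:goal} exceeds $\frac14$ for small $\eta$.

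Some dependence is harmless. The proof in Section~\ref{sec:main} goes through if A7 is replaced by $E\big((a_n^Tu)^2\mid a_1,\dots,a_{n-1}\big)\ge\smin\norm{u}^2$ for all $n$ and $u$.

\subsection{Rows with different second moments}
One could also read A4 as merely defining a matrix $M$ separately for each $N$, in which case the threshold itself varies with $N$. For completeness, here is a self-contained proof for that reading. It combines Lemma~\ref{lem:noise} with a specialization of the exchangeable pairs method of Mackey et al.\ \cite[Lemmas 3.4, 3.7 and 4.3]{mackey}. The method is theirs.

\begin{prop}
Theorem~\ref{thm:main} remains true if A4 is required only at the sample size considered.
\end{prop}
\begin{proof}
Condition \eqref{eq:N} holds as before. Write $L=p\alpha^2$, $X_n=a_na_n^T$ and $G=\sum_nX_n$. Fix $n$, let $X_n'$ be a copy of $X_n$ independent of $A$, and put $D=X_n'-X_n$ and $G'=G+D$. Let $(\lambda_j,y_j)$ and $(\lambda_k',y_k')$ be orthonormal eigensystems of $G$ and $G'$. For $t\ge0$, the trapezoid bound for the convex function $\lambda\mapsto te^{-t\lambda}$ gives
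\[
(\lambda_k'-\lambda_j)(e^{-t\lambda_j}-e^{-t\lambda_k'})\le\tfrac t2(\lambda_k'-\lambda_j)^2(e^{-t\lambda_j}+e^{-t\lambda_k'}).
\]
Multiply by $(y_j^Ty_k')^2$ and sum over $j,k$. Since $y_j^TDy_k'=(\lambda_k'-\lambda_j)y_j^Ty_k'$, the result is
\[
\tr D(e^{-tG}-e^{-tG'})\le\tfrac t2\tr D^2(e^{-tG}+e^{-tG'}).
\]
Swapping $X_n$ and $X_n'$ preserves the joint law, exchanges $G$ and $G'$, and negates $D$. Also $D^2\preceq2X_n^2+2X_n'^2\preceq2L(X_n+X_n')$ in the semidefinite order. Therefore
\[
E\tr(X_n'-X_n)e^{-tG}\le tL\,E\tr(X_n'+X_n)e^{-tG}.
\]
Put $\phi(t)=E\tr e^{-tG}$ and $\psi(t)=N\,E\tr Me^{-tG}\ge N\smin\phi(t)$. As $G$ is bounded, $\phi'(t)=-E\tr Ge^{-tG}$. Summing over $n$ gives $\psi+\phi'\le tL(\psi-\phi')$, so for $0\le t\le1/(2L)$,
\[
-\phi'\ge\frac{1-tL}{1+tL}\,\psi\ge(1-2tL)N\smin\phi .
\]
Integrating from $\phi(0)=p$ yields $\phi(t)\le pe^{-N\smin(t-t^2L)}\le pe^{-N\smin t/2}$ on this interval.

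By \eqref{eq:N}, $t=4\ell/(N\smin)$ is smaller than both $1/(2L)$ and $r^2/(2\delta^2)$. Lemma~\ref{lem:noise} with $m=\lambda_{\min}(G)$ bounds the probability in \eqref{eq:goal} by $2p\,\phi(t)\le2p^2e^{-2\ell}=\eps^2/2<\eps$.
\end{proof}

\section{Concluding Remarks}
The sample size bound of \cite{kl17} follows from Azuma's argument and one inequality about two vectors, applied once for each row. The saving comes from asking only for what the $L_\infty$ error needs. Lemma~\ref{lem:design} compares $\norm{Az}$ with $\norm{z}_\infty$, which takes $p$ fixed starting vectors. It does not recover the eigenvalue lemma of \cite{kl17}, which compares $\norm{Az}$ with $\norm{z}$, and the theorem does not require it to.

\end{document}
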